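# Set-valued approximations and uniform rates for Newton's methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure a point-based set-valued approximation (*PBSVA*) by the number of scales at which it is inaccurate. For an o-minimally definable family of uniformly Lipschitz mappings, with uniformly bounded *PBSVA*s valid at every point, we bound this number independently of the mapping and of the base point. This turns Xu's local convergence theorem into a nonasymptotic one for a safeguarded Newton's method. Under a Lipschitz error bound with constant $\kappa$, one superlinear rate holds for the whole family, even at singular and nonisolated solutions. If the structure is polynomially bounded, relative accuracy $\epsilon$ takes $O(\log\kappa+\log\log(1/\epsilon))$ iterations, of which $O(\log\kappa)$ call the safeguard. In every other structure, the exact uniform rate of the nonsingular version is $(C/(k\log k))^k$. We also give explicit bounds for semidefinite equations with an error bound, and a sharp mesh-independent rate for strongly monotone box-constrained problems with a smoothing operator. Neither needs strict complementarity.

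**Key words.** *PBSVA* – plenary sets – o-minimal structures – Newton's methods – mesh independence

## 1. Introduction

Let $F$ map an open set $U\subset R^n$ into $R^m$, and suppose that a set of matrices $\mathcal AF(x)$ is available at each $x\in U$. Xu [26] calls $\mathcal AF$ a *PBSVA* at $z$ if the linearizations $F(x)+A(z-x)$, $A\in\mathcal AF(x)$, reproduce $F(z)$ up to $o(\|x-z\|)$. The main theorem of [26] extends that of Qi and Sun [21]. It states that Newton's iteration, with matrices from the plenary hull of a nonsingular upper semi-continuous *PBSVA*, converges superlinearly in some neighbourhood of the solution.

The theorem does not say how large this neighbourhood is, or how fast the convergence is. For a nonsmooth mapping, both depend on the position of the unknown solution relative to the kinks of $F$. An arbitrarily small change of the right-hand side can make the neighbourhood arbitrarily small (Example 1).

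Much has been done since. Klatte and Kummer [14] give a general local theory. Error bounds replace nonsingularity in [3, 9, 13, 15], and higher-order models are used in [10]. See [1] for global rates combined with asymptotic superlinear convergence, and [23] for a semilocal theorem. The closest work is that of Charisopoulos and Davis [3]. They prove a $\log\log(1/\epsilon)$ bound from an error bound and an estimate
$$\|F(x)+A(z-x)\|\le c\|x-z\|^{1+\gamma},$$
assumed for all $x$ in a ball and all nearby solutions $z$. The constant $c$ enters their bound, and it is unbounded even over a family of piecewise linear equations that differ only in the right-hand side.

In this paper we do not require the approximation to be accurate on any given ball. We count the distances from $z$ at which it is inaccurate. Their location cannot be controlled, but their number can, and a safeguarded method passes each of them only once. This gives three results.

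1. For a definable family with *PBSVA*s valid at every point, a Lipschitz error bound alone gives a superlinear rate that is uniform over the family and the starting point (Theorem 3).
2. For equations built from affine mappings and the projection onto the $d\times d$ semidefinite cone, an error bound gives an explicit iteration count. It does not involve the eigenvalues at the solution (Theorem 6).
3. For strongly monotone box-constrained problems with an operator from $L^2$ to $L^p$, $p>2$, the rate is $(Ck^{1/p-1/2})^k$, whatever the mesh, the solution and the starting point (Theorem 7).

To our knowledge, such uniform bounds were not known. The constants in the first result depend on the family and are not explicit. The safeguard is a first-order method in the Douglas–Rachford and box-constrained cases of Section 5. In general it may cost $O(\kappa^n)$ evaluations, and we show that under an error bound alone no deterministic method avoids this cost.

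Several ideas have precedents. Counting bad scales is the principle of quantitative differentiation [4]. Theorem 1 is a uniform, integrated form of the theorem of Bolte, Daniilidis and Lewis [2], and it uses their approach through definable curves. Summability of relative Newton errors appears in [20] for monotone concave functions of one variable. Ye [27] bounds the number of Newton steps for discounted Markov decision problems by a finite counting argument. Renegar [22] obtains uniform $\log\log(1/\epsilon)$ bounds for explicitly given polynomial systems.

Section 2 collects the background. Section 3 estimates the number of inaccurate scales. Section 4 presents the method, the main theorem and examples on sharpness. Section 5 treats three classes of equations.

## 2. Plenary sets and definable families

### 2.1. Basic definitions and notation

Vectors carry the Euclidean norm and linear mappings the induced norm. $B(x,r)$ is a closed ball, $\log$ is the logarithm to base 2, and $\operatorname{mid}$ is the median of three numbers. The Clarke generalized Jacobian [5] is denoted by $\partial F$.

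Throughout, $U\subset R^n$ is open and convex, $F:U\to R^m$, and each $\mathcal AF(x)\subset R^{m\times n}$ is nonempty. The mapping $\mathcal AF$ is a *PBSVA* at $z\in U$ if
$$\sup_{A\in\mathcal AF(x)}\|F(x)-F(z)-A(x-z)\|=o(\|x-z\|)\quad\text{as }x\to z. \tag{1}$$
We consider Lipschitz mappings with bounded approximations, scaled so that the following holds.

**(H1)** $F$ is 1-Lipschitz on $U$, and $\|A\|\le1$ for all $A\in\mathcal AF(x)$, $x\in U$.

### 2.2. Plenary sets

The plenary hull of a set of matrices $\mathcal A$ is
$$plen\,\mathcal A=\{A: Ab\in\mathcal Ab\text{ for all }b\in R^n\}.$$
Since $(plen\,\mathcal A)b=\mathcal Ab$, an estimate that involves one vector $Ab$ at a time passes from $\mathcal A$ to $plen\,\mathcal A$. This applies to bounds on $\|A\|$, to bounds on $\|A^{-1}\|$ when $m=n$, and to the remainder in (1). We use this without further mention.

### 2.3. Definable families

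"Definable" refers to a fixed o-minimal structure on the real field [7, 8]. The structure is *polynomially bounded* if every definable function of one variable is $O(t^N)$ as $t\to\infty$, for some $N$. The semialgebraic sets and the globally subanalytic sets form such structures. We need the following published facts.

**(D1)** Sets described by first-order formulas in definable sets are definable. A definable set-valued mapping with nonempty values has a definable selection [7].

**(D2)** Let $h(a,t)$, $t>0$, be a definable real function. There is an integer $M_0$ such that, for each $a$, deleting fewer than $M_0$ points from $(0,\infty)$ leaves intervals on which $h(a,\cdot)$ is $C^1$ and monotone [7, 8].

**(D3)** A structure that is not polynomially bounded defines the exponential function [19].

**(D4)** A locally Lipschitz definable mapping is semi-smooth [2]. Hence $\partial F$ is a *PBSVA* at every point [26, Theorem 4].

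**Definition 1.** *A family of triples $(U_a,F_a,\mathcal AF_a)$, with a finite-dimensional parameter $a$, is called* tame *if*

*(a) the set of all $(a,x,F_a(x),A)$ with $x\in U_a$ and $A\in\mathcal AF_a(x)$ is definable;*

*(b) each member satisfies (H1), and $\mathcal AF_a$ is a PBSVA at every point of $U_a$.*

By (D1) and (D4), a definable family of 1-Lipschitz mappings is tame with $\mathcal AF_a=\partial F_a$. For instance, fix $n$, $m$ and $r$. The 1-Lipschitz mappings whose graphs are described by at most $r$ polynomials of degree at most $r$ form a single tame family.

## 3. Inaccurate scales of a point-based set-valued approximation

### 3.1. Basic definition and properties

**Definition 2.** *For $z\in U$ and $t>0$, let*
$$\omega_z(t)=\frac1t\sup\{\|F(x)-F(z)-A(x-z)\|:\ x\in U\cap B(z,t),\ A\in\mathcal AF(x)\}.$$
*For $\delta,\lambda\in(0,1/2]$, let $\nu_z(\delta,\lambda)$ be the supremum of the lengths of sequences $t_1,t_2,\dots$ of positive numbers such that*
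$$t_{i+1}\le\lambda t_i\quad\text{and}\quad\omega_z(t_i)\ge\delta\quad\text{for all }i.$$
*We say that $\mathcal AF$ is of* logarithmic type *at $z$, with constant $M$, if for all such $\delta,\lambda$*
$$\nu_z(\delta,\lambda)\le M\Big(1+\frac{\log(1/\delta)}{\log(1/\lambda)}\Big). \tag{2}$$
*It is of* power type *$q>0$ at $z$, with constant $M$, if $\nu_z(\delta,1/2)\le M\delta^{-q}$ for all such $\delta$.*

Condition (1) is equivalent to $\omega_z(t)\to0$ as $t\to0$. An interval with endpoints $t\le t'$ contains at most
$$1+\frac{\log(t'/t)}{\log(1/\lambda)} \tag{3}$$
terms of a sequence with $t_{i+1}\le\lambda t_i$.

### 3.2. Tame families

**Theorem 1.** *For every tame family there is a constant $M\ge1$ such that, for every member and every point $z$ of its domain,*
$$\int_0^\infty\omega_z(t)\,\frac{dt}t\le M,\qquad \nu_z(\delta,\lambda)\le M\Big(1+\frac1{\delta\log(1/\lambda)}\Big). \tag{4}$$
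*If the structure is polynomially bounded, $M$ can be chosen so that (2) also holds for every member and every $z$.*

*Proof.* By (H1), $0\le\omega_z(t)\le2$. By (D1), $\omega_z(t)$ is a definable function of $(a,z,t)$. We can select, definably in $(a,z,t)$, a point $x(t)\in U\cap B(z,t)$ and a matrix $A(t)\in\mathcal AF(x(t))$ that attain at least half of the supremum in Definition 2. Put
$$u(t)=\frac{x(t)-z}{t},\qquad g(t)=\frac{F(x(t))-F(z)}t.$$
Then $\|u\|\le1$, $\|g\|\le1$ and $\omega_z\le2\|g-Au\|$.

Apply (D2) to $\omega_z$ and to all entries of $u$, $g$ and $A$. After deleting fewer than $M_0$ points, where $M_0$ does not depend on $(a,z)$, all these functions are $C^1$ and monotone on each remaining interval.

Let $t$ lie in such an interval. Property (1) at the point $x(t)$ gives
$$F(x(t'))-F(x(t))=A(t')(x(t')-x(t))+o(|t'-t|).$$
Since $A(\cdot)$ is continuous at $t$, it follows that $(F\circ x)'(t)=A(t)x'(t)$; compare [6]. In terms of $u$ and $g$, this reads $g+tg'=A(u+tu')$. Therefore
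$$\omega_z(t)\le2\|g-Au\|\le2t\,(\|g'(t)\|+\|u'(t)\|).$$
Each entry of $u$ and $g$ varies by at most 2 on each interval. Hence
$$\int_0^\infty\omega_z(t)\,\frac{dt}{t}\le M_1:=4M_0(n+m).$$

By piecewise monotonicity, $\{t:\omega_z(t)\ge\delta\}$ is a union of at most $2M_0$ intervals, some of which may be points. By the integral bound, the endpoints of each have ratio at most $e^{M_1/\delta}$. Now (3) gives the second inequality in (4).

Finally, let $Q(\delta)$ be the supremum of 1 and of all ratios $t'/t$ such that $\omega_z\ge\delta$ on $[t,t']$ for some $(a,z)$. This function is definable and nonincreasing, and we have just shown that it is finite. In a polynomially bounded structure there is consequently an $M_2$ with $Q(\delta)\le\delta^{-M_2}$ for all $\delta\le1/2$. Using this ratio in (3) proves (2). □

### 3.3. The projection onto the semidefinite cone

Here the constant can be made explicit. Give the symmetric $d\times d$ matrices the Frobenius norm. Let $\Pi(X)=X_+$ be the projection onto the positive semidefinite cone, and put $X_-=X_+-X$.

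The mapping $\Pi$ is differentiable exactly at the nonsingular matrices. In an orthonormal eigenbasis of such an $X$, with eigenvalues $x_i$, its derivative $V$ is given by
$$V(H)_{ij}=\frac{x_i^++x_j^+}{|x_i|+|x_j|}\,H_{ij},\qquad x_i^\pm=\max\{\pm x_i,0\}.$$
See Sun and Sun [24], who proved that $\Pi$ is strongly semi-smooth at each fixed point.

**Proposition 1.** *The approximation $\partial\Pi$ is of logarithmic type at every matrix $Z$, with constant $7d$.*

*Proof.* Let $z_l$ be the eigenvalues of $Z$, with orthonormal eigenvectors $v_l$. We claim that, for all $t,b>0$,
$$t\,\omega_Z(t)\le\frac{8t^2}b+\sum_{|z_l|<b}|z_l|. \tag{5}$$
By passing to limits and convex combinations, it suffices to bound the remainder at a nonsingular $X$ with $\|X-Z\|\le t$. We work in an eigenbasis of $X$.

Since $V(X)=X_+$, the remainder is $W=V(Z)-Z_+$. Put
$$E=(Z_+-X_+)(Z_--X_-)=-X_+Z_--Z_+X_-.$$
Both $X\mapsto X_+$ and $X\mapsto X_-$ are nonexpansive, so $\|E\|\le t^2$. The formula for $V$ gives
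$$(|x_i|+|x_j|)W_{ij}=-(x_i^++x_j^+)(Z_-)_{ij}-(x_i^-+x_j^-)(Z_+)_{ij}=E_{ij}+E_{ji}. \tag{6}$$

Let $I=\{i:|x_i|\le b/2\}$. By (6), the part of $W$ outside $I\times I$ has norm at most $4t^2/b$.

Also by (6), $|W_{ij}|\le|(Z_+)_{ij}|+|(Z_-)_{ij}|$. The norm of a positive semidefinite matrix is at most its trace. Thus the $I\times I$ block of $W$ has norm at most
$$\sum_{i\in I}(Z_++Z_-)_{ii}=\sum_l|z_l|\sum_{i\in I}v_{li}^2.$$
We have $(x_i-z_l)v_{li}=((X-Z)v_l)_i$. If $|z_l|\ge b$ and $i\in I$, then $|x_i-z_l|\ge|z_l|/2$, so the $l$-th term is at most $4\|(X-Z)v_l\|^2/b$. These terms add up to at most $4t^2/b$. Every other term is at most $|z_l|$. This proves (5).

Take $b=16t/\delta$. Let $\phi(\xi)=\min\{1,\xi\}$ for $0\le\xi<32/\delta^2$, and $\phi(\xi)=0$ otherwise. By (5), $\omega_Z(t)\ge\delta$ implies
$$\sum_l\phi\Big(\frac{2|z_l|}{\delta t}\Big)\ge1.$$
Sum this over a sequence as in Definition 2. For each $l$, the arguments below 1 contribute at most 2, by comparison with a geometric series. The others contribute at most $1+\log(32/\delta^2)/\log(1/\lambda)$, by (3). Since $\log(32/\delta^2)\le7\log(1/\delta)$, the result follows. □

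### 3.4. Compositions with smooth mappings

The smooth data of a problem need not be definable.

**Proposition 2.** *Let $G$ and $\mathcal AG$ satisfy (H1) on $U'$. Let $H:U\to U'$ have a $\Lambda$-Lipschitz Jacobian with $\|\nabla H\|\le1$, and let $U$ have finite diameter $\Delta$. Then $F=G\circ H$ and $\mathcal AF=\mathcal AG(H)\nabla H$ satisfy (H1), and*
$$\nu^F_z(\delta,\lambda)\le\nu^G_{H(z)}(\delta/2,\lambda)+1+\frac{2\log\max\{1,\Lambda\Delta/\delta\}}{\log(1/\lambda)}.$$

*Proof.* Property (H1) is clear. For $V\in\mathcal AG(H(x))$, the remainder of $F$ is the remainder of $G$ at the pair $H(x),H(z)$ plus the vector $V[H(x)-H(z)-\nabla H(x)(x-z)]$. Hence
$$\omega^F_z(t)\le\omega^G_{H(z)}(t)+\frac{\Lambda\min\{t,\Delta\}^2}{2t}.$$
The last term can reach $\delta/2$ only when $\delta/\Lambda\le t\le\Lambda\Delta^2/\delta$. Apply (3). □

In particular, both types in Definition 2 are preserved, with constants independent of $z$.

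## 4. Newton's methods

We now consider the equation
$$F(x)=0, \tag{7}$$
and denote its set of solutions in $U$ by $S$. The result to be improved is the following.

**Theorem 2.** *([26, Theorem 8]) Let $m=n$, let $F$ be locally Lipschitz, and let $x^*\in S$. Suppose that $\mathcal AF$ is a PBSVA at $x^*$ and is Hausdorff upper semi-continuous there, and that $\mathcal AF(x^*)$ is a compact set of nonsingular matrices. Then, for $x_0$ near $x^*$, the iteration*
$$x_{k+1}=x_k-A_k^{-1}F(x_k),\qquad A_k\in plen\,\mathcal AF(x_k), \tag{8}$$
*is well defined and converges superlinearly to $x^*$.*

No uniform version can hold for (8) as it stands.

*Example 1.* For $a\ge0$, consider the mapping
$$F_a(\xi_1,\xi_2)=\big(\xi_1+2\operatorname{mid}(-|\xi_2|,\xi_1,|\xi_2|),\ \xi_2-a\big).$$
Its generalized Jacobians do not depend on $a$ and are triangular, with diagonal entries in $[1,3]$. So Theorem 2 applies at the solution $(0,a)$. For every $a>0$, however, (8) cycles between $(2a,a)$ and $(-2a,a)$.

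### 4.1. A safeguarded iteration

We use the following hypotheses, with a known constant $\kappa\ge2$. The second is needed only for one version of the method.

**(H2)** $\operatorname{dist}(x,S)\le\kappa\|F(x)\|$ for all $x\in U$.

**(H3)** $m=n$, $S=\{x^*\}$, and every $A\in\mathcal AF(x)$, $x\in U$, is invertible with $\|A^{-1}\|\le\kappa$.

Write $\rho_k=\|F(x_k)\|$. At $x_k$ we generate *trial points* by one of two rules.

**Rule (N).** The only trial point is the Newton point given by (8).

**Rule (P).** Put $y_0=x_k$ and $E_0=R^n$. For $i=0,\dots,n-1$, choose $A_i\in plen\,\mathcal AF(y_i)$ and set
$$\ell_i(y)=\Big\langle\frac{F(y_i)}{\|F(y_i)\|},\,F(y_i)+A_i(y-y_i)\Big\rangle,\qquad E_{i+1}=\{y\in E_i:\ell_i(y)=0\}.$$
Let $y_{i+1}$ be the projection of $x_k$ onto $E_{i+1}$. Stop early if $y_i\notin U$, $F(y_i)=0$ or $E_{i+1}=\emptyset$. The trial points are those $y_i$, $i\ge1$, that lie in $U$.

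Rule (P) is the bundle step of Charisopoulos and Davis [3], who also combine it with a fallback method. It uses at most $n$ new values of $F$ and $n$ matrices.

**Algorithm 1.** Given $x_k$ with $\rho_k>0$, call $y\in U$ *admissible* if
$$\|y-x_k\|\le4\kappa\,(\rho_k-2\|F(y)\|). \tag{9}$$

1. If some trial point is admissible, let $x_{k+1}$ be an admissible trial point with the least residual.
2. Otherwise call the *safeguard*, which returns any $x_{k+1}\in B(x_k,2\kappa\rho_k)$ with $\rho_{k+1}\le\rho_k/4$.

If $\rho_k=0$, the sequence is continued as a constant.

The point returned by the safeguard is admissible. Under (H1) and (H2), such a point can always be found when $B(x_k,2\kappa\rho_k)\subset U$. Indeed, this ball contains a solution, so it suffices to search a maximal $(\rho_k/4)$-separated subset of it. By a volume comparison, such a *net* has at most $(1+16\kappa)^n$ points. Cheaper safeguards are given in Section 5.

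### 4.2. Uniform convergence

The following is our main result.

**Theorem 3.** *For every tame family there is a constant $C$ with the following property. Let a member satisfy (H2), and let $B(x_0,8\kappa\rho_0)\subset U$. Run Algorithm 1 with rule (P), or with rule (N) if (H3) also holds. Then the iterates are well defined and converge to some $\bar x\in S$, with $\|x_k-\bar x\|\le4\kappa\rho_k$. Moreover:*

*(a) If the structure is polynomially bounded, then under either rule and for $0<\epsilon\le1/4$,*
$$\rho_k\le\epsilon\rho_0\quad\text{whenever}\quad k\ge C\big(\log\kappa+\log\log(1/\epsilon)\big).$$
*The safeguard is called at most $C\log\kappa$ times in the whole run.*

*(b) In any structure, rule (P) calls the safeguard at most $C\kappa^{n+1}$ times, and*
$$\rho_k\le\big(C\kappa\,k^{-1/(n+1)}\big)^k\rho_0,\qquad k\ge1.$$

*(c) In any structure, rule (N) calls the safeguard at most $C\kappa^2$ times, and*
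$$\rho_k\le\Big(\frac{C\kappa^2\log\kappa}{k\log k}\Big)^k\rho_0,\qquad k\ge2.$$

The constant $C$ does not depend on the member, on $\kappa$, on $x_0$, or on the matrices chosen. If $U=R^n$, every starting point is allowed.

We derive Theorem 3 from a statement that needs no definability. Put $\theta_k=\rho_{k+1}/\rho_k$ if step 1 is used, $\theta_k=1/2$ if the safeguard is called, and $\theta_k=0$ if $\rho_k=0$. By (9), we always have $\rho_{k+1}\le\theta_k\rho_k$ and $\theta_k\le1/2$. Let
$$N(\eta)=\#\{k\ge0:\theta_k>\eta\}.$$
Then $\rho_k\le\epsilon\rho_0$ for $k>N(\epsilon)$, and the safeguard is called at most $N(1/4)$ times.

**Theorem 4.** *Suppose that (H1) and (H2) hold and that $B(x_0,8\kappa\rho_0)\subset U$. Under rule (P), put $(s,K)=(n+1,96\kappa)$. Under rule (N), assume (H3) and put $(s,K)=(1,2\kappa^2)$. Then the iterates are well defined and converge to some $\bar x\in S$, with $\|x_k-\bar x\|\le4\kappa\rho_k$, and*
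$$\#\{k:\eta<\theta_k\le\lambda\}\le\nu_{\bar x}\big((\eta/K)^s,\lambda\big),\qquad0<\eta<\lambda\le1/2. \tag{10}$$
*In particular:*

*(a) If $\mathcal AF$ is of logarithmic type at $\bar x$ with constant $M$, then*
$$N(\epsilon)\le3Ms\big(\log K+\lceil\log\log(1/\epsilon)\rceil\big),\qquad0<\epsilon\le1/4.$$

*(b) If $\mathcal AF$ is of power type $q$ at $\bar x$ with constant $M$, then*
$$N(\eta)\le M(K/\eta)^{sq},\qquad\rho_k\le\big(K(eM/k)^{1/(sq)}\big)^k\rho_0.$$

We need a variant of the lemma of alternatives in [3], in which the approximation is used at a single solution.

**Lemma 1.** *Assume (H1), and let $\rho=\|F(x)\|>0$ and $B(x,8\kappa\rho)\subset U$. Let $z\in S$ and $0<\theta\le1/2$ satisfy*
$$D:=\|x-z\|\le4\kappa\rho,\qquad\omega_z(8\kappa\rho)\le\Big(\frac\theta{16\kappa}\Big)^{n+1}.$$
*Then rule (P) at $x$ produces a trial point $y$ with $\|F(y)\|\le\theta\rho$ and $\|y-x\|\le D+\theta\rho$.*

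*Proof.* Put $\beta=16\kappa/\theta$ and $\tau=8\kappa\rho\beta^{-n-1}$, so that $\tau\beta^n=\theta\rho/2$. Let $z_i$ be the projection of $z$ onto $E_i$, and let $d_i=\|z_i-z\|$. Suppose that $y_i$ has been generated, with $i\le n$, and that
$$\dim E_i=n-i,\qquad\tau+d_i\le\tau\beta^i. \tag{11}$$
This is true for $i=0$.

Since $y_i$ and $z_i$ are projections onto the same affine space,
$$\|y_i-z_i\|\le D,\qquad\|y_i-x\|\le\|z_i-x\|\le D+\theta\rho/2.$$
Hence $y_i\in U$ and $\|y_i-z\|\le8\kappa\rho$. If $\|F(y_i)\|\le\theta\rho$, then $i\ge1$ and we are done.

Otherwise $\ell_i(y_i)=\|F(y_i)\|>\theta\rho$. Here, for $i=n$, we define $\ell_n$ using any matrix of $\mathcal AF(y_n)$. By assumption $|\ell_i(z)|\le\tau$, and $\ell_i$ is 1-Lipschitz. Thus
$$|\ell_i(z_i)|\le\tau+d_i\le\theta\rho/2.$$
So $\ell_i$ is not constant on $E_i$. It follows that $i<n$ and that $E_{i+1}$ is a hyperplane of $E_i$. The line through $y_i$ and $z_i$ meets $E_{i+1}$ at a point whose distance from $z_i$ is
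$$\frac{|\ell_i(z_i)|\,\|y_i-z_i\|}{\ell_i(y_i)-\ell_i(z_i)}\le\frac\beta2(\tau+d_i).$$
Therefore $\tau+d_{i+1}\le(1+\beta/2)(\tau+d_i)\le\tau\beta^{i+1}$, and (11) holds for $i+1$. Since this case cannot occur for $i=n$, the required point is found. □

*Proof (Theorem 4).* Summing (9) gives $\|x_j-x_k\|\le4\kappa(\rho_k-\rho_j)$ for $j\ge k$. By induction, $B(x_k,8\kappa\rho_k)\subset B(x_0,8\kappa\rho_0)\subset U$, so the iterates are well defined. As $\rho_k\to0$, they converge to some $\bar x\in S$, and $\|x_k-\bar x\|\le4\kappa\rho_k$.

Put $t_k=\kappa\rho_k$ under rule (N) and $t_k=8\kappa\rho_k$ under rule (P). We claim that
$$\omega_{\bar x}(t_k)\ge(\theta_k/K)^s\quad\text{whenever }\theta_k>0. \tag{12}$$

Consider rule (N), and write $\omega=\omega_{x^*}(t_k)$. By (H2), $\|x_k-x^*\|\le t_k$. The Newton point $y$ satisfies $\|y-x_k\|\le\kappa\rho_k$ and
$$\|F(y)\|\le\|y-x^*\|\le\kappa\|F(x_k)-A_k(x_k-x^*)\|\le\kappa^2\omega\rho_k.$$
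If $\kappa^2\omega\le1/4$, then $y$ is admissible and $\theta_k\le\kappa^2\omega$. Otherwise $\theta_k\le1/2<2\kappa^2\omega$. So (12) holds.

Consider rule (P). We have
$$\|x_k-\bar x\|\le\|x_{k+1}-x_k\|+4\kappa\rho_{k+1}.$$
The right-hand side is at most $4\kappa\rho_k(1-\theta_k)$ after step 1, and at most $3\kappa\rho_k$ after the safeguard. With $\theta=\theta_k/6$, both cases give
$$\|x_k-\bar x\|\le4\kappa\rho_k(1-3\theta).$$
Suppose that (12) fails. Lemma 1, with $z=\bar x$, then gives a trial point $y$ such that
$$\|F(y)\|\le\theta\rho_k,\qquad\|y-x_k\|\le4\kappa\rho_k(1-2\theta).$$
This point is admissible. So step 1 was used and $\theta_k\le\theta=\theta_k/6$, a contradiction. This proves (12).

If $k<k'$ and $\theta_k\le\lambda$, then $t_{k'}\le\lambda t_k$. Thus (12) and Definition 2 give (10).

Part (a). Let $\lambda_j=2^{-2^j}$ and $J=\lceil\log\log(1/\epsilon)\rceil$. The intervals $(\lambda_j^2,\lambda_j]$, $0\le j<J$, cover $(\epsilon,1/2]$. By (10) and (2),
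$$N(\epsilon)\le\sum_{j<J}M\big(1+2s+2^{-j}s\log K\big)\le3Ms(J+\log K).$$

Part (b). The bound on $N(\eta)$ is (10) with $\lambda=1/2$. It shows that the $j$-th largest of $\theta_0,\dots,\theta_{k-1}$ is at most $K(M/j)^{1/(sq)}$. Multiply these bounds and use $k!\ge(k/e)^k$. □

*Proof (Theorem 3).* Theorem 1 applies at every point, and in particular at $\bar x$. Part (a) therefore follows from Theorem 4 (a). By (4), $\mathcal AF$ is always of power type 1 with constant $2M$. So Theorem 4 (b) gives part (b), and also the count of safeguard calls in part (c).

It remains to prove the rate in (c). Here $s=1$ and $K=2\kappa^2$. By (10) and (4), at most $3MK2^i/i$ of the numbers $\theta_k$ lie in $(2^{-i-1},2^{-i}]$, for each $i\ge1$.

Let $\theta_j^*$ be the $j$-th largest of $\theta_0,\dots,\theta_{k-1}$. We may assume that it is positive, say $2^{-J-1}<\theta_j^*\le2^{-J}$ with $J\ge1$. Then
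$$j\le3MK\sum_{i=1}^J\frac{2^i}i\le12MK\,\frac{2^J}J.$$
This implies $\log(j+1)\le J\log(48MK)$, and hence
$$\theta_j^*\le\frac{12MK}{jJ}\le\frac{12MK\log(48MK)}{j\log(j+1)}.$$
For $j\le k$ we have $j\log(j+1)\ge(j/k)^2k\log k$. Consequently
$$\prod_{j\le k}j\log(j+1)\ge(e^{-2}k\log k)^k,$$
and multiplying the bounds on $\theta_j^*$ proves (c). □

*Remark 1.* Theorem 2 is recovered as a special case. Its hypotheses give (H1)–(H3) on a small ball about $x^*$, after scaling $F$. Since $\omega_{x^*}(t)\to0$, inequality (12) shows that the safeguard is never called if $x_0$ is close enough to $x^*$, and that $\theta_k\to0$. Algorithm 1 with rule (N) is then exactly (8).

### 4.3. Sharpness

For rule (N), the dependence on $k$ in Theorem 3 (c) is exact in every structure that is not polynomially bounded.

*Example 2.* By (D3), such a structure defines the family
$$F_a(x)=\tfrac12\,x\operatorname{mid}(1/2,|x|^a,1),\qquad0<a\le1.$$
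With $\mathcal AF_a=\partial F_a$, it is tame and satisfies (H1)–(H3) on $R$ with $\kappa=4$. For $2^{-1/a}<x<1$, the Newton point is $ax/(1+a)$ and is admissible.

Given a large $k$, take $a=1/(2k\log k)$ and $x_0=1/2$. Since $1+k\log(1+1/a)<1/a$, the points $x_0,\dots,x_k$ lie in this range. Hence
$$\frac{\rho_k}{\rho_0}\ge\frac12\Big(\frac a{1+a}\Big)^k\ge\Big(\frac1{6k\log k}\Big)^k.$$

So, for this method, the bound in Theorem 3 (a) holds for all tame families of a structure if and only if the structure is polynomially bounded.

The term $\log\kappa$ in (a) is also needed. For $F(x)=\frac12x\operatorname{mid}(2/\kappa,|x|,1)$, the method only halves $x$ as long as $2/\kappa<x<1$.

The next two bounds apply to every deterministic method, even one that learns the germ of $F$ at each point it queries. In both, $\mathcal AF=\partial F$.

**Proposition 3.** *(a) For every method and every $k$, there is a piecewise linear $F:R\to R$ that satisfies (H1)–(H3) with $\kappa=5$, such that $|F|\ge4^{-k}|F(2)|/2$ at each of the first $k$ queries.*

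*(b) There is a semialgebraic tame family, with $m=1$ and $U=R^n$, with the following property. For every $\kappa\ge4$, every method started at $0$ needs at least $(\kappa/4)^n$ queries to decrease the residual of some member satisfying (H2).*

*Proof.* Part (a). We construct $f=3F$ by the usual bisection adversary. Put $f(x)=x$ for $|x|\ge1$. At each stage, $f$ is undefined only in the interior of an interval $[c-h,c+h]$ that contains no query, and $f(c\pm h)=\pm h$.

Given a query $x\ge c$, pass to the interval with centre $c-h/2$ and half-length $h/4$, and interpolate linearly on the two parts removed. The slopes there are $3$ and $3/5$. A query $x<c$ is treated symmetrically. After $k$ queries, complete $f$ with slope 1. Then $|f|\ge4^{-k}$ at every query, and $f(2)=2$.

Part (b). Let $r=\kappa/2$ and $\|z\|\le r/2$. Put
$$G(x)=\max\{1,\|x\|/r\},\qquad F(x)=\min\{\|x-z\|,G(x)\}.$$
Then (H1) and (H2) hold, and $F=G\ge1$ outside $B(z,1)$. Run the method on $G$. Fewer than $(r/2)^n$ unit balls cannot cover $B(0,r/2)$. So, after fewer than $(\kappa/4)^n$ queries, we can still choose $z$ at distance greater than 1 from all of them. □

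Part (a) shows that it is not enough for each member to be definable separately.

With the net as safeguard, Theorem 3 (a) gives a total of
$$O\big(\kappa^n\log\kappa+\log\log(1/\epsilon)\big)$$
evaluations. By part (b), under (H1) and (H2) the first term is optimal up to the factor $\log\kappa$.

## 5. Case studies

### 5.1. Ioffe–Ralph generalized Jacobian based Newton's method

Take $\mathcal AF=\partial F$, so that the matrices in (8) come from the Ioffe–Ralph generalized Jacobian $plen\,\partial F$. For definable mappings, the following strengthens [26, Theorem 10] by making it stable under perturbation.

**Theorem 5.** *Let $F:R^n\to R^n$ be definable and 1-Lipschitz near a solution $x^*$ of (7), and let every matrix in $\partial F(x^*)$ be nonsingular. Then there are $\kappa$, $C$ and $r>0$ with the following property. For all $\|y\|\le r$ and $x_0\in B(x^*,r)$, Algorithm 1 with rule (N), applied to $F-y$, converges to the solution $x_y$ of $F(x)=y$ near $x^*$, and*
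$$\|x_k-x_y\|\le\Big(\frac C{k\log k}\Big)^k\|x_0-x_y\|,\qquad k\ge2.$$
*If the structure is polynomially bounded, relative error $\epsilon\le1/4$ is reached within $C\log\log(1/\epsilon)$ iterations.*

*Proof.* By Clarke's inverse function theorem [5] and the upper semi-continuity of $\partial F$, there is an open ball $U$ about $x^*$ on which $F$ has a Lipschitz inverse and the matrices of $\partial F$ have uniformly bounded inverses. Moreover, $F(U)$ is a neighbourhood of $0$. For small $y$, the mappings $F-y$ form a tame family and satisfy (H2) and (H3) with a common $\kappa$. For small $r$, the condition $B(x_0,8\kappa\rho_0)\subset U$ holds. Apply Theorem 3. □

### 5.2. Semidefinite equations

Let $B_0,B_1,B_2$ be linear mappings with $\|B_1\|,\|B_2\|\le1$, and let $\Pi$ act on symmetric $d\times d$ matrices. Consider
$$\begin{aligned}F(x)&=B_0x+B_1\Pi(B_2x+Z_0)+c,\\ \mathcal AF(x)&=B_0+B_1\,\partial\Pi(B_2x+Z_0)\,B_2.\end{aligned} \tag{13}$$
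After scaling, linear semidefinite complementarity problems have this form.

**Theorem 6.** *Let (13) satisfy (H1) and (H2), and let $B(x_0,8\kappa\rho_0)\subset U$. For $0<\epsilon\le1/4$, rule (P) gives $\rho_k\le\epsilon\rho_0$ whenever*
$$k>21\,d\,(n+1)\big(\log(96\kappa)+\lceil\log\log(1/\epsilon)\rceil\big).$$
*If (H3) also holds, rule (N) gives $\rho_k\le\epsilon\rho_0$ whenever*
$$k>21\,d\,\big(\log(2\kappa^2)+\lceil\log\log(1/\epsilon)\rceil\big).$$
*In each case, the right-hand side at $\epsilon=1/4$ bounds the total number of safeguard calls.*

*Proof.* We have $\omega^F_z\le\omega^\Pi_{B_2z+Z_0}$. Combine Proposition 1 with Theorem 4 (a). □

An instance is the Douglas–Rachford residual of a semidefinite program, to which semi-smooth Newton methods are applied in [16]. It has the form
$$F(Z)=P_0Z+(I-2P_0)\Pi(Z)+c,$$
where $P_0$ is an orthogonal projector. This mapping is firmly nonexpansive [17], so (H1) holds.

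Its safeguard is cheap. Let $z$ be a solution nearest to $x_k$, and iterate $w_{j+1}=w_j-F(w_j)$ from $w_0=x_k$. Firm nonexpansiveness gives
$$\|w_{j+1}-z\|^2\le\|w_j-z\|^2-\|F(w_j)\|^2.$$
Hence all $w_j$ lie in $B(x_k,2\kappa\rho_k)$, and one of the first $\lceil16\kappa^2\rceil$ has residual at most $\rho_k/4$. Under (H2) and the condition on $x_0$, the total number of evaluations is therefore
$$O\big(dn\,(\kappa^2\log\kappa+\log\log(1/\epsilon))\big),$$
with an absolute constant. Strict complementarity, nondegeneracy and uniqueness are not assumed.

### 5.3. Mesh independence for box constraints

Let $(\Omega,\mu)$ be a measure space with $\mu(\Omega)\le1$, and let $2<p<\infty$. Suppose that a linear operator $T:L^2\to L^p$ satisfies
$$\|Tu\|_p\le\sigma\|u\|_2,\qquad\langle Tu,u\rangle\le\tfrac12\|u\|_2^2, \tag{14}$$
where $\sigma>0$. Let $\alpha<\beta$ be measurable bounds, possibly infinite, between which some $L^2$ function lies. Let $P$ be the pointwise projection onto $[\alpha,\beta]$. For $b\in L^2$, put
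$$F(u)=u-P(Tu+b),\qquad\mathcal AF(u)=\{I-\chi_uT\}, \tag{15}$$
where $\chi_u$ is the indicator function of $\{\alpha<Tu+b<\beta\}$.

This covers linear-quadratic control problems with control bounds, for which $T$ is negative semidefinite. It also covers discretizations of the form (15) that satisfy (14). Newton's iteration here is the primal-dual active set method [11].

Hintermüller and Ulbrich [12] prove mesh independence of any prescribed local linear rate under strict complementarity. Ulbrich [25] obtains a mesh-independent order under a quantitative form of that condition. Neither condition is needed below.

**Theorem 7.** *Assume (14). Divide both mappings in (15) by $1+\sigma$, and run Algorithm 1 with rule (N), $A_k\in\mathcal AF(u_k)$ and $\kappa=2(1+\sigma)(2+\sigma)$. There is a constant $C$, depending only on $\sigma$ and $p$, such that for every $u_0\in L^2$*
$$\|u_k-u^*\|_2\le\big(C\,k^{1/p-1/2}\big)^k\|u_0-u^*\|_2,\qquad k\ge1,$$
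*where $u^*$ is the unique solution. The safeguard can be implemented with at most $C$ projection steps in the whole run. The exponent $1/p-1/2$ cannot be lowered.*

*Proof.* Definition 2 and the proof of Theorem 4 for rule (N) are unchanged in a Hilbert space, provided that $A_k\in\mathcal AF(u_k)$ and a safeguard is available. We first check the hypotheses, working with (15) before scaling.

The mapping $G(u)=u-Tu-b$ is strongly monotone with modulus $1/2$ and is $(1+\sigma)$-Lipschitz. For $\tau=\frac12(1+\sigma)^{-2}$, the projection step $u\mapsto P(u-\tau G(u))$ is therefore a contraction with factor $(1-\tau/2)^{1/2}$; this is the argument of [18]. Its fixed point is the unique zero $u^*$ of $F$.

Put $v=u-u^*$ and $r=F(u)$. Firm nonexpansiveness of $P$ gives $\|v-r\|_2^2\le\langle Tv,v-r\rangle$. By (14), it follows that $\|v\|_2\le2(2+\sigma)\|r\|_2$.

The equation $(I-\chi T)w=r$ gives $(1-\chi)w=(1-\chi)r$. It leaves an equation for $\chi w$ that is coercive with modulus $1/2$, and whose right-hand side has norm at most $(1+\sigma)\|r\|_2$. Thus $I-\chi T$ is invertible, and its inverse has norm at most $3+2\sigma$.

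After scaling, (H1)–(H3) therefore hold on $L^2$. A number of projection steps depending only on $\sigma$ brings $u_k$ within $\rho_k/4$ of $u^*$. This serves as the safeguard.

We next show that $\mathcal AF$ is of power type $q=2p/(p-2)$ at $u^*$. For a measurable function $\zeta$, let
$$\psi_\zeta(t)=\frac1t\sup\big\{\|\zeta1_{|\zeta|\le|h|}\|_2:\|h\|_p\le t\big\},$$
where the product is zero wherever $\zeta$ is infinite.

Write $P(w)=w+(\alpha-w)_+-(w-\beta)_+$. The linearization of $(\cdot)_+$ at $\zeta+h$ is exact at $\zeta$ unless $|\zeta|\le|h|$, and then its error is at most $|\zeta|$. Taking $h=T(u-u^*)$, we obtain for the scaled mapping
$$\omega_{u^*}(t)\le\psi_{Tu^*+b-\alpha}(\sigma t)+\psi_{Tu^*+b-\beta}(\sigma t). \tag{16}$$

Suppose that $\psi_\zeta(t_i)\ge\delta$ for $i=1,\dots,N$, where $t_{i+1}\le t_i/2$. Define $\Lambda$ by $\Lambda^{2-p}=\delta^2/2$. Pointwise,
$$\zeta^21_{|\zeta|\le|h|}\le\zeta^21_{|\zeta|\le\Lambda t}+(\Lambda t)^{2-p}|h|^p.$$
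Integrating at $t=t_i$ gives $\delta^2\le\Lambda^2J_i+\delta^2/2$, where
$$J_i=\int_{|\zeta|\le\Lambda t_i}\Big(\frac\zeta{\Lambda t_i}\Big)^2d\mu.$$
So $J_i\ge\Lambda^{-p}$. Summing a geometric series under the integral gives $\sum_iJ_i\le4/3$. Hence
$$N\le\tfrac43\Lambda^p=\tfrac43(\sqrt2/\delta)^q.$$
By (16), $\nu_{u^*}(\delta,1/2)\le\frac83(2\sqrt2/\delta)^q$. Since $1/q=1/2-1/p$, Theorem 4 (b) gives both the rate and the bound on the safeguard.

For sharpness, give $\Omega=\{0,\dots,k\}$ the uniform probability measure, and put $c=\frac14(k+1)^{-1/q}$. Let $\alpha=0$, $\beta=\infty$, $(Tu)_0=0$ and $b_0=1$. For $i\ge1$, let
$$(Tu)_i=2cu_{i-1},\qquad b_i=-c^i.$$
Since $\|\cdot\|_p\le(k+1)^{1/q}\|\cdot\|_2$, condition (14) holds with $\sigma=1/2$.

Start from zero. By induction, for $j\le k$ the $j$-th iterate is $(1,c,\dots,c^{j-1},0,\dots,0)$. At this point $\chi$ is the indicator function of $\{0,\dots,j\}$, and the only nonzero entry of $F$ is $-c^j$. Each of the first $k$ Newton steps is admissible, because $c\le1/4$. Therefore
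$$\rho_k=\big(\tfrac14(k+1)^{1/p-1/2}\big)^k\rho_0.$$
Residuals and errors are comparable by (H1) and (H2), so no smaller exponent is possible. □
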